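# Trial Temperatures in Quantum Maximum Entropy Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum iterative scaling (QIS) and gradient descent (GD) recover a local Hamiltonian with $m$ terms from its thermal marginals by evaluating a sequence of trial Gibbs states. We ask how cold the trial states become when the target is at constant temperature. On lattices of any dimension, we prove that the trial couplings of GD stay bounded independently of $m$, with no assumption on commutativity or decay of correlations. GD therefore converges at rate $1-\Omega(1/m)$ from the first step. QIS behaves differently: its couplings can reach $\Omega(\log m)$ on the square lattice. On general bounded-degree graphs we determine the worst-case exponents of both algorithms. The peak coupling has exponent $1/2$ for GD and $1$ for QIS, and the number of iterations has exponent $3/2$ for GD and $2$ for QIS. In particular, QIS can be polynomially slower than GD. All the lower bounds use classical Hamiltonians, so they also apply to generalized iterative scaling.

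## 1 Introduction

Maximum entropy inference finds the parameters of a Gibbs distribution from the mean values of its local terms. The standard algorithms for this *backward mapping* are gradient descent and generalized iterative scaling [DR72]. Both keep a trial Hamiltonian, evaluate its marginals (the *forward mapping*), and correct each coupling according to the mismatch.

Ji [Ji22] introduced quantum iterative scaling and proved that it converges. Gao, Ji and Wei [GJW24] computed the Jacobians of QIS and GD. Using the Hessian bound of [AAKS21], they obtained the rate $1-\Omega(1/m^2)$ on lattices, and they found QIS to be the faster of the two. Ji and Wang [JW27] recently improved the rate to $1-\Omega(1/m)$. These rates, like the classical analysis in [SRG03], describe a neighborhood of the solution.

Both algorithms start at infinite temperature, far from that neighborhood. On the way they need the Gibbs states of the trial Hamiltonians, and an assumption about the target does not automatically apply to these. One can avoid the issue by projecting the iterates onto a set known to contain the target, as in [Dom15] for classical models and [KGP26] for quantum chains. The algorithms of [GJW24] use no such knowledge. This suggests a question that, to our knowledge, has not been studied:

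> If the target is at constant temperature, do the trial states stay at constant temperature?

The answer depends on both the algorithm and the geometry. In the last two rows of the following table, the entries are upper bounds whose exponents cannot be lowered.

| Algorithm and geometry | Peak trial coupling | Iterations to constant error |
|---|---|---|
| GD, lattices | $O(1)$ | $O(m\log m)$ |
| QIS, square lattice | can be $\Omega(\log m)$ | not determined here |
| GD, bounded degree | $O(m^{1/2})$ | $O(m^{3/2})$ |
| QIS, bounded degree | $O(m)$ | $O(m^{2})$ |

There are three contributions behind this table.

**Confinement on Lattices.** We prove a maximum principle for GD (Theorem 3.2). Its main ingredient is a property of quantum Gibbs states at every fixed temperature: all the marginals can be changed simultaneously and arbitrarily by a small constant, and they remain the marginals of some state. We combine this with a local form of the Gibbs variational principle, in the spirit of [AS77].

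**Sharp Exponents at Bounded Degree.** GD never increases the Euclidean distance to the solution, which is initially $O(\sqrt m)$. QIS never increases the relative entropy, which is initially $O(m)$. We construct tree-like instances in which a single coupling nearly attains these bounds (Theorem 5.1). The construction uses the parity-check rule of coding theory [Gal63]. A long parity check transmits a field in one direction with little loss, while its effect on marginals in the opposite direction is uniformly small. This lets us build feed-forward circuits inside the learning dynamics.

**A Ratchet for QIS.** The logarithm in the QIS update lets a coupling rise arbitrarily fast but fall only at bounded speed. A bounded oscillating field can therefore pump couplings upward. We generate such a field from the algorithm's own transient on the square lattice (Theorem 6.1).

## 2 Preliminary

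An *instance* consists of terms $H_1,\dots,H_m$ and target couplings $\mu^*\in\mathbb R^m$ with $\|\mu^*\|_\infty\le\beta$. Each term is a non-identity Pauli string with a sign, and no two are proportional. Each acts on at most $k$ qubits and shares a qubit with at most $\Delta$ other terms.

Let $d(i,j)$ be the distance in the graph that joins overlapping terms. In a *lattice instance*, every ball of radius $r$ contains at most $C_*(1+r)^D$ terms. This covers finite-range interactions on $\mathbb Z^D$. Constants in asymptotic notation may depend on $k,\Delta,\beta$, and for lattice instances on $C_*,D$.

We absorb the sign and the inverse temperature into the couplings and write
$$H(\mu)=\sum_j\mu_jH_j,\qquad \xi_\mu=\frac{e^{H(\mu)}}{\operatorname{tr}e^{H(\mu)}},\qquad p_j(\mu)=\operatorname{tr}(H_j\xi_\mu),\qquad \alpha=p(\mu^*).$$
The error is the relative entropy $f(\mu)=\operatorname{tr}\xi_{\mu^*}(\ln\xi_{\mu^*}-\ln\xi_\mu)$. Its gradient is $p-\alpha$. Its Hessian $L(\mu)$ is positive semidefinite with diagonal entries at most $1$, so $L\preceq mI$.

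We use the algorithms of [GJW24, Theorem 4.4], which take $F_j=(I+H_j)/2m$ and, for GD, learning rate $m$. Their parameter is $\lambda=2m\mu$. In terms of $\mu$, they start at $\mu^{(0)}=0$ and update
$$\mu_j^{(t+1)}=\mu_j^{(t)}+\gamma\,\phi\bigl(\alpha_j,p_j(\mu^{(t)})\bigr),$$
where
$$\text{GD: }\ \gamma=\frac1{4m},\ \ \phi(\alpha,p)=\alpha-p;\qquad\quad \text{QIS: }\ \gamma=\frac1{2m},\ \ \phi(\alpha,p)=\ln\frac{1+\alpha}{1+p}.$$
We call $\phi$ the *velocity* of the coupling. In both cases it has the sign of $\alpha-p$, and $|\phi|\ge|\alpha-p|/2$. The quantities of interest are
$$B=\sup_t\|\mu^{(t)}\|_\infty,\qquad N(\varepsilon)=\min\{t: f(\mu^{(t)})\le\varepsilon\}\quad(0<\varepsilon\le1).$$

## 3 Global Convergence

The upper bounds rest on the following theorem, proved in Appendix A.

**Theorem 3.1.** *There is $\kappa=\kappa(k,\Delta,\beta)\in(0,1]$ such that, whenever $\|\mu\|_\infty\le\beta$ and $v\in\mathbb R^m$,*

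*(i) $\lambda_{\max}(H(v))\ge v\cdot p(\mu)+\kappa\|v\|_1$;*

*(ii) $v\cdot L(\mu)v\ge\kappa\|v\|_2^2$.*

By convex duality, (i) says that every vector within $\ell_\infty$ distance $\kappa$ of $p(\mu)$ is the marginal vector of a state. On lattices, (ii) is the theorem of Ji and Wang [JW27]. We need it on all bounded-degree graphs, where it follows from the construction used for (i).

**Theorem 3.2.** *On lattice instances, GD satisfies $B=O(1)$ and*
$$\|\mu^{(t)}-\mu^*\|_2\le(1-\Omega(1/m))^t\,\|\mu^*\|_2\quad\text{for all }t\ge0.$$
*Hence $N(\varepsilon)=O(m\log(2m/\varepsilon))$. The bound $B=O(1)$ holds more generally for any sequence of updates $\mu\mapsto\mu+\gamma(\alpha-p(\mu)+e)$ started at $0$, with $0<\gamma\le1$ and arbitrary errors $\|e\|_\infty\le\kappa/4$.*

*Proof.* Let $\mu$ be arbitrary and let $A$ be a set of terms. Let $Q$ be the set of their qubits, $\partial A$ the set of other terms that meet $Q$, and $\mu_A$ the restriction of $\mu$ to $A$.

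The state $\xi_\mu$ maximizes $\operatorname{tr}(\sigma H(\mu))+S(\sigma)$, where $S$ is the von Neumann entropy. Compare it with the state in which $Q$ is replaced by a top eigenvector of $H(\mu_A)$. By subadditivity, the entropy drops by at most $|Q|\ln2\le k|A|$. Terms outside $A\cup\partial A$ keep their means. Therefore
$$\sum_{j\in A}\mu_jp_j\ge\lambda_{\max}(H(\mu_A))-2\sum_{j\in\partial A}|\mu_j|-k|A|.$$
Theorem 3.1(i), applied at $\mu^*$ with $v=\mu_A$, gives
$$\sum_{j\in A}\mu_j(p_j-\alpha_j)\ge\kappa\sum_{j\in A}|\mu_j|-2\sum_{j\in\partial A}|\mu_j|-k|A|.\tag{1}$$

Define $\theta$ by $e^\theta=1+\kappa/8$, and put $\omega_{ij}=e^{-\theta d(i,j)}$ and $W=\max_i\sum_j\omega_{ij}$. On a lattice instance $W=O(1)$. Apply (1) to the ball of radius $r$ about $i$, and sum over $r\ge0$ with weights $(1-e^{-\theta})e^{-\theta r}$. Term $j$ receives weight $\omega_{ij}$ as a member of the ball, and at most $(e^\theta-1)\omega_{ij}$ as a member of its boundary. Thus
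$$\sum_j\omega_{ij}\mu_j(p_j-\alpha_j)\ge\frac{3\kappa}4\sum_j\omega_{ij}|\mu_j|-kW.$$

Let $V_i=\sum_j\omega_{ij}\mu_j^2$. Each coupling moves by at most $3\gamma$, so after one update
$$V_i^+\le V_i-\gamma\kappa\sum_j\omega_{ij}|\mu_j|+\gamma(2k+9)W.$$
Put $M=(2k+9)W/\kappa$ and suppose that $V_i\le M^2$ for every $i$. Then $\|\mu\|_\infty\le M$, so $\sum_j\omega_{ij}|\mu_j|\ge V_i/M$ and
$$V_i^+\le(1-\gamma\kappa/M)V_i+\gamma\kappa M\le M^2.$$
By induction, $B\le M$.

For GD we have $\mu^{(t+1)}-\mu^*=(I-\gamma\bar L)(\mu^{(t)}-\mu^*)$, where $\bar L$ is the average of $L$ over the segment from $\mu^*$ to $\mu^{(t)}$. Theorem 3.1(ii), with $\max(M,\beta)$ in place of $\beta$, gives $\Omega(1)I\preceq\bar L\preceq mI$. This proves the rate. The bound on $N$ follows from $f\le\frac m2\|\mu-\mu^*\|_2^2$. ∎

Without the lattice assumption we have weaker bounds.

**Theorem 3.3.** *On every instance, $f(\mu^{(t)})$ is nonincreasing for both algorithms, and*
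$$\begin{aligned}\text{GD:}&\quad B=O(\sqrt m),&&N(\varepsilon)=O\bigl(m^{3/2}+m\log(1/\varepsilon)\bigr),\\ \text{QIS:}&\quad B=O(m),&&N(\varepsilon)=O\bigl(m^{2}+m\log(1/\varepsilon)\bigr).\end{aligned}$$

*Proof.* Let $r=\|\mu-\mu^*\|_2$ and $\kappa'=\kappa(k,\Delta,\beta+1)$. Theorem 3.1(ii) and convexity give
$$\nabla f\cdot(\mu-\mu^*)\ge f\ge\tfrac{\kappa'}2\min(r,r^2).\tag{2}$$
In particular $\|\nabla f\|_2^2\ge f^2/r^2=\Omega(\min(1,f))$.

For GD, $L\preceq mI$ implies that $f$ is nonincreasing and that $\|\nabla f\|_2^2\le m\nabla f\cdot(\mu-\mu^*)$. One step therefore lowers $r^2$ by at least $\gamma f$. By (2), $r$ drops by $\Omega(1/m)$ per step while $r\ge1$, and by a factor $1-\Omega(1/m)$ afterwards. Initially $r\le\beta\sqrt m$, which gives both claims.

For QIS we use the auxiliary function method of [Ji22]. Put $a_j=(1+\alpha_j)/2m$, $q_j=(1+p_j)/2m$ and $\Lambda=\sum_j\ln(a_j/q_j)F_j$. The operator Jensen inequality gives $\Lambda\preceq\ln\bigl(I+\sum_j(a_j/q_j-1)F_j\bigr)$. Monotonicity of the trace exponential and the Golden–Thompson inequality then give $\operatorname{tr}e^{\ln\xi_\mu+\Lambda}\le1+\sum_j(a_j-q_j)$. Since $a_j,q_j\le1/m$, one step lowers $f$ by at least
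$$\sum_j\Bigl(a_j\ln\frac{a_j}{q_j}-a_j+q_j\Bigr)\ge\frac m2\sum_j(a_j-q_j)^2=\frac{\|\nabla f\|_2^2}{8m}.$$
As $f(0)\le\beta m$, the bound on $N$ follows. Moreover, (2) gives $r=O(m)$ throughout. ∎

## 4 One-Way Coupling

The lower bounds are built from classical components. A *spin* is a signed product of $\sigma_z$ operators, viewed as a $\pm1$ random variable. A *field* $\eta$ on a spin $u$ is a weight proportional to $e^{\eta u}$.

We measure time by $s=\gamma t$ and round all times up to the grid $\gamma\mathbb N$. Our instances are large, so $\gamma$ is small, and the estimates leave room for this rounding.

A *cell* is a set of at most three terms with an *output* spin $c$. It may have a private qubit, and it may have an *input* spin, on which other cells exert a field $\eta$. We use four types.

| Type | Private qubit | Terms | Couplings | Input | Output field $h$ |
|---|---|---|---|---|---|
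| bias | none | $c$ | $x$ | none | $x$ |
| source | $r$ | $r,\ rc,\ c$ | $x,\ x,\ y$ | none | $y+\frac12\ln\cosh2x$ |
| relay | $u$ | $c,\ c'=-uc$ | $x,\ x'$ | $u$ | $x-\operatorname{artanh}(\tanh\eta\tanh x')$ |
| latch | none | $c$ | $y$ | $-c$ | $y-\eta$ |

The *isolated law* $\pi$ of a cell is the law of its output and private qubit under its own terms and the input field alone. The last column is defined by $\pi(c)\propto e^{hc}$, and we write $\tau=\tanh h$. The terms $r$ and $rc$ of a source will have equal target couplings, and the symmetry $r\mapsto rc$ keeps their trial couplings equal.

Let $w\ge4$ be even. To attach a *group* of size $w$ to a spin $u$, take fresh qubits $g_1,\dots,g_{w-1}$ and create $w$ identical cells with outputs
$$ug_1,\quad g_1g_2,\quad\dots,\quad g_{w-2}g_{w-1},\quad g_{w-1}.$$
The only constraint on these outputs is that their product equals $u$. Identical cells have the same target couplings and identical structures attached to their inputs. By symmetry, they have the same trial couplings at all times.

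Summing out a group and everything below it leaves the weight $1+u\tau^w$. Hence $K$ identical groups exert on $u$ the field
$$\eta=K\operatorname{artanh}(\tau^w)\ge0.$$
For $z\ge0$ and $n\ge1$,
$$\operatorname{artanh}(\tanh^nz)\ge z-\tfrac12\ln n.\tag{3}$$
Indeed, with $\tanh z=e^{-2y}$ this is $\tanh ny\le n\tanh y$. So a large output field passes through a group with little loss. The next lemma limits the influence in the other direction.

**Lemma 4.1.** *Consider a cell in a group of size $w$, with arbitrary couplings outside the group. The mean of each of its terms differs from the mean under $\pi$ by at most $\min(2/w,|\tau|^{w-1})$. Every event $E$ determined by the cell has probability at least $\pi(E)^2/4$.*

Sources always have target couplings $x^*=\frac12$ and $y^*=-\frac12\ln\cosh1$. Their output field vanishes both initially and at the target, but not in between.

**Lemma 4.2.** *For either algorithm there are absolute constants $\nu,\gamma_0>0$, $C_0\ge1$, $s_0\ge20$ and an even $w_0\ge4$ such that the following hold for groups of size $w_0$, in any instance with $\gamma\le\gamma_0$.*

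*(a) A source has $0<\tau(s)\le C_0e^{-\nu s}$ for $s\ge s_0$, and $\tau(s)\ge e^{-\nu s}/C_0$ for $s_0\le s\le1/\gamma$.*

*(b) A bias cell with $\tanh x^*=\tau^*\in(0,\frac18]$ has $\tau^*/2\le\tau(s)\le2\tau^*$ for $s\ge s_0$.*

The lemmas of this section and the next are proved in Appendix B.

## 5 Overshoot on Trees

**Theorem 5.1.** *Let $0<a<1/2$ for GD, or $0<a<1$ for QIS. There are constants $\Delta,\beta$ and arbitrarily large classical instances with $k=4$ on which*
$$B\ge m^{a}\qquad\text{and}\qquad N(1)\ge m^{1+a}.$$
*For QIS one can take $\beta=5$.*

Thus all four exponents in Theorem 3.3 are optimal. On the QIS instances with $a>1/2$, GD needs only $O(m^{3/2})$ iterations and is polynomially faster.

Fix $0<\delta\le1/2000$ and an integer $K\ge1/\delta$. Groups of relays and latches have size $w$, the least even integer with $w\ge(1000/\delta)\ln K$. Then $2/w\le\delta/100$. Relays have target couplings $x^*=x'^*=x_0$, where $\tanh x_0=1-\delta$. Latches have $y^*=0$.

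Call a relay or latch *quiet* if $|h|\le x_0+2$. In that case $|\tau|\le1-e^{-4}\delta$, so $\tau^w\le K^{-18}$. Up to $K$ groups of quiet cells therefore exert a field of at most $\delta/100$.

Our instances are trees of relays and latches with sources at the leaves. At the target the sources exert no field, so by induction every relay and latch is quiet. Lemma 4.1 then gives
$$|\alpha_j-(1-\delta)|\le\delta/50\ \text{ for relay terms},\qquad|\alpha_j|\le\delta/50\ \text{ for latch terms}.\tag{4}$$

An input field is a *pulse of length $T$* if $\eta\ge T$ throughout some time interval of length $T$, and $\eta(s)\le\delta/100$ for all $s\ge20T$. Below, $T_0$ is a sufficiently large constant depending on $\delta$ and $K$.

A relay charges at constant speed during a pulse and then discharges at speed of order $\delta$. It therefore lengthens the pulse.

**Lemma 5.2.** *For either algorithm, a relay satisfies $0\le x,x'\le3s$ at all times. If its input is a pulse of length $T\ge T_0$, then there is $X\ge T/5$ with the following properties: $x=X$ at some time, $h\ge X/3$ on an interval of length $X/(4\delta)$, and the relay is quiet for all $s\ge4X/\delta$.*

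Under QIS, a latch charges to a constant fraction of the height of its input in constant time. It therefore converts height into length.

**Lemma 5.3.** *Consider QIS with $\delta=1/2000$ and $K\ge10^6$. Attach one group of latches to the input of a relay, and $K$ groups of relays to the input of each latch. If the lower relays satisfy the conclusion of Lemma 5.2 with $X\ge T_0/5$, then the upper relay receives a pulse of length at least $KX/30$.*

*Proof of Theorem 5.1.* A relay of level $0$ has $\lceil e^{3\nu w_0T_0}\rceil$ groups of $w_0$ sources attached to its input. By Lemma 4.2(a), its input is at least $C_0^{-w_0}e^{\nu w_0T_0}$ on $[T_0,2T_0]$, and at most $4C_0^{w_0}e^{-17\nu w_0T_0}$ from time $20T_0$ on. For large $T_0$ and small $\gamma$, this is a pulse of length $T_0$.

The instance is a single relay of level $n$, defined recursively below, whose output is a fresh qubit. All parameters stay fixed as $n\to\infty$, so the degree is bounded and $\gamma\to0$. Input spins act on at most two qubits, so terms act on at most four.

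*GD.* Take $\delta=1/K$. A relay of level $i+1$ has $K$ groups of relays of level $i$ attached to its input. Suppose the latter receive a pulse of length $T\ge T_0$. By Lemma 5.2 and (3), they exert a field of at least
$$K\bigl(X/3-\tfrac12\ln w\bigr)\ge KX/4$$
on an interval of length $KX/4$, and they are quiet from time $4KX$ on. This is a pulse of length $KX/4\ge KT/20$. The top relay thus reaches $X\ge(K/20)^n$, while $m=\Theta((Kw)^n)$. Since $w=\Theta(K\ln K)$, the exponent $\ln(K/20)/\ln(Kw)$ tends to $1/2$ as $K\to\infty$.

*QIS.* Take $\delta=1/2000$, so that $x_0<5$, and connect consecutive levels as in Lemma 5.3. Each level multiplies the pulse length by at least $K/150$. The top relay reaches $X\ge(K/150)^n$, while $m=\Theta((Kw^2)^n)$. Now $w=\Theta(\ln K)$, so the exponent tends to $1$.

In both cases, fix $K$ so that the exponent exceeds $a$. Then $X\ge2m^a$ for large $n$. Since $x\le3s$, the value $X$ is taken at an iteration $t\ge X/(3\gamma)\ge m^{1+a}$. At that iteration $f>1$ by (2). As $f$ is nonincreasing, $N(1)>t$. ∎

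## 6 Overshoot on the Square Lattice

**Theorem 6.1.** *There are arbitrarily large classical finite-range instances on $\mathbb Z^2$, with $k=4$ and with range, $\Delta$ and $\beta$ bounded by absolute constants, on which QIS has $B=\Omega(\log m)$.*

Fix $P\ge s_0$ with $e^{\nu P}\ge8C_0$, and put $R=30P$. *Phase $i$* is the time interval $[3iP,\,3iP+P]$. The following lemma, proved in Appendix C, uses long-range order to amplify the exponentially small outputs of sources.

**Lemma 6.2.** *For all large $n$ and all signs $e_1,\dots,e_n$, there is a system with $e^{O(n)}$ terms, called a clock, with the following property. When attached to a spin $u$ and summed out, it exerts on $u$ a field $\zeta(s)$ satisfying $e_i\zeta(s)\ge R$ throughout phase $i$, whatever the rest of the instance is. At the target, $|\zeta|=O(1)$. The clock has finite range and bounded target couplings, and it occupies $O(1)$ qubits per site of a strip in $\mathbb Z^2$. Its terms are $4$-local if $u$ is $2$-local.*

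*Proof of Theorem 6.1.* Take two qubits $r_1,r_2$ and the terms $H_1=r_1$, $H_2=r_2$, $H_3=-r_1r_2$, with couplings $x_1,x_2,x_3$. Attach to $H_j$ a clock with $3n$ phases, whose field $\zeta_j$ is negative in the phases $i\equiv j\pmod 3$ and positive in the others. The three clocks use separate qubits over the same strip. Spreading each site over a block gives one qubit per site.

Set $\tilde x_j=x_j+\zeta_j$. Since $H_1H_2H_3=-1$, we have $p_j=\tanh h_j$ with
$$h_j=\tilde x_j-\operatorname{artanh}(\tanh\tilde x_{j'}\tanh\tilde x_{j''}),\qquad\{j,j',j''\}=\{1,2,3\}.$$
Choose each target coupling $x_j^*=O(1)$ to cancel the target value of $\zeta_j$. Then $\alpha_j=0$, and the velocity of $x_j$ is
$$-\ln(1+\tanh h_j)\ge\max(0,-2h_j)-\ln2.\tag{5}$$

Divide time from $3P$ onward into $n$ rounds of length $9P$, each containing three phases. Let $z=\min_jx_j$ at the start of a round, and assume $z\ge-3P$. By (5), this holds for the first round, and all three couplings stay above $z-9P$ during the round.

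In the phase where $\zeta_j\le-R$, we have $\tilde x_{j'},\tilde x_{j''}\ge z-9P+R>0$. As long as $x_j\le z+R$, inequality (3) gives $h_j\le-R+9P+1$, so the velocity of $x_j$ is at least $R$. The phase has length $P\ge20$, so $x_j$ reaches $z+R$ within it.

At the end of the round, every coupling is therefore at least $z+R-9P>z+P$. After $n$ rounds the couplings are $\Omega(n)$, while $m=e^{O(n)}$. ∎

## 7 Discussions

By Theorem 3.1(ii) and the Jacobian analysis of [GJW24], both algorithms have local rate $1-\Omega(1/m)$ on every bounded-degree graph. Theorem 5.1 shows that this rate does not determine the running time. On the hard instances, the algorithms spend polynomially longer building up and then removing couplings that are absent from the target.

There are two simple remedies. If $\beta$ is known, GD projected onto $[-\beta,\beta]^m$ contracts at rate $1-\Omega(1/m)$ on every instance, by Theorem 3.1(ii). Projection thus changes the worst-case exponent. On lattices, one can instead run QIS with $F_j=(I+\vartheta H_j)/2m$. Its update is then $\frac{\vartheta^2}{2m}(\alpha-p+e)$ with $\|e\|_\infty\le2\vartheta/(1-\vartheta)$, so Theorem 3.2 gives $B=O(1)$ whenever $0<\vartheta\le\kappa/9$.

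Two quantitative questions remain open. For unmodified QIS on lattices, we have only located the worst peak coupling between $\Omega(\log m)$ and $O(m)$. Also, the exponents in Theorem 5.1 are approached as the degree grows, and we do not know their values at a fixed degree.

## Appendix A. Bounds on the Marginals and the Hessian

We prove Theorem 3.1 by perturbing the canonical purification of the Gibbs state. Operators that annihilate this purification appear in [CFHL19, CKG23]. Commutators with filtered local operators are used to detect couplings in [CAN25, JW27].

Write $H=H(\mu)$ and $\rho=\xi_\mu$. Matrices with the inner product $\operatorname{tr}X^\dagger Y$ form a Hilbert space, which is a tensor product over the qubits. An operator $O$ acts on it by left multiplication, and $O^{\mathrm R}$ denotes right multiplication. The unit vector $\Psi=\rho^{1/2}$ satisfies $\langle\Psi,O\Psi\rangle=\operatorname{tr}\rho O$.

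Call an operator *quasi-local at $j$* if it is a sum $\sum_{r\ge0}O_r$, where $O_r$ acts on the qubits of the terms within distance $r$ of $j$, and $\|O_r\|\le C_\theta e^{-\theta r}$ for every $\theta>0$. Here $C_\theta$ depends only on $\theta,k,\Delta,\beta$. Products and adjoints of operators quasi-local at $j$ are quasi-local at $j$. The commutator of operators quasi-local at $i$ and at $j$ has norm $O(e^{-\theta d(i,j)})$ for every $\theta$. A ball of radius $r$ has at most $(\Delta+1)^r$ terms, so these norms have bounded sums over either index.

For an $m\times m$ matrix, let $\|\cdot\|_*$ be the largest absolute row or column sum. This norm is submultiplicative, and it dominates the operator norms on $\ell_2$ and $\ell_\infty$.

**Local probes.** Let $U$ be a uniformly random Pauli string on the support $S_j$ of $H_j$, with the identity included, and put $Y=-H_jU$. Define
$$T_{ij}=\mathbb E\operatorname{tr}\bigl(\rho\,[H_i,U]\,Y\bigr)=\mathbb E\operatorname{tr}\rho\bigl(UH_iH_jU-H_iUH_jU\bigr).$$
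The second term averages to zero. The first averages to $\operatorname{tr}\rho H_iH_j$ if $H_iH_j$ acts trivially on $S_j$, and to zero otherwise. Hence $T=I+E$, where $E$ is real and $E_{ij}\ne0$ requires $S_i\supsetneq S_j$. It follows that $E^k=0$ and $\|E\|_*\le\Delta$, so $\|T^{-1}\|_*\le(\Delta+1)^k$.

**Filtering.** Let $U(t)=e^{\mathrm itH}Ue^{-\mathrm itH}$, and let $g$ be the centered Gaussian density of variance $\sigma^2\le1$. Define
$$A=\int g(t)U(t)\,dt,\qquad\tilde A=\rho^{-1/2}A\rho^{1/2}=\int g(t-\mathrm i/2)U(t)\,dt,$$
where the last equality is a contour shift.

We use the Lieb–Robinson bound [HK06, BHV06] in the following form. For every $\theta>0$ there is $C=C(\theta,k,\Delta,\beta)$ such that $U(t)$ is within $Ce^{C|t|-\theta r}$ of its normalized partial trace onto the ball of radius $r$ about $j$. Thus $A$ is quasi-local at $j$ uniformly in $\sigma$, and $\tilde A$ is quasi-local at $j$ once $\sigma$ is fixed.

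Also $\|A-U\|\le\sigma\|[H,U]\|=O(\sigma)$. Consequently the matrix
$$T'_{ij}=\operatorname{Re}\mathbb E\operatorname{tr}\bigl(\rho\,[H_i,A]\,Y\bigr)$$
satisfies $|T'_{ij}-T_{ij}|=O(\min(\sigma,e^{-\theta d(i,j)}))$. Taking $\theta$ large gives $\|T'-T\|_*=O(\sqrt\sigma)$. Fix $\sigma=\sigma(k,\Delta,\beta)$ so small that $\|T'^{-1}\|_*\le2(\Delta+1)^k$.

**Generators.** The operator $a=A-\tilde A^{\mathrm R}$ satisfies $a\Psi=0$. Put
$$G_j=\mathbb E\,(a^\dagger Y-Y^\dagger a),$$
which is anti-Hermitian and quasi-local at $j$. Left and right multiplications commute and $A$ is Hermitian, so
$$\langle\Psi,H_ia^\dagger Y\Psi\rangle=\langle\Psi,[H_i,a^\dagger]Y\Psi\rangle=\operatorname{tr}\bigl(\rho\,[H_i,A]\,Y\bigr).$$
For $b\in\mathbb R^m$ and $G=\sum_jb_jG_j$, we obtain
$$\operatorname{Re}\langle\Psi,H_iG\Psi\rangle=(T'b)_i.\tag{6}$$

*Proof of Theorem 3.1(i).* Choose $b$ with $(T'b)_i=\operatorname{sgn}v_i$, so that $\|b\|_\infty=O(1)$. Decompose each $G_j$ into its local pieces $G_{j,r}$. The double commutator $[[H_i,G_{j,r}],G_{j',r'}]$ vanishes unless $d(i,j)\le r+1$ and $d(i,j')\le2r+r'+2$. For large $\theta$, this gives
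$$\|[[H_i,G],G]\|\le O(1)\sum_{r,r'\ge0}(\Delta+1)^{3r+r'+3}e^{-\theta(r+r')}\le C_1,$$
with $C_1=C_1(k,\Delta,\beta)$. By (6) and Taylor's theorem, the unit vector $\Psi_x=e^{xG}\Psi$ satisfies
$$\lambda_{\max}(H(v))\ge\langle\Psi_x,H(v)\Psi_x\rangle\ge v\cdot p(\mu)+\bigl(2x-C_1x^2/2\bigr)\|v\|_1.$$
Take $x=2/C_1$. ∎

*Proof of Theorem 3.1(ii).* The inner product $\langle G_i\Psi,G_j\Psi\rangle$ is an average of expressions
$$\langle\Psi,Y^\dagger a\,a'^\dagger Y'\Psi\rangle=\langle\Psi,Y^\dagger[a,a'^\dagger Y']\Psi\rangle,$$
with $a,Y$ quasi-local at $i$ and $a',Y'$ quasi-local at $j$. This Gram matrix therefore has bounded $\|\cdot\|_*$ norm, so $\|G\Psi\|=O(\|b\|_2)$.

Take $b=T'^{-1}v$, and let $V$ be the variance of $H(v)$ in $\rho$. By (6) and Cauchy–Schwarz,
$$\|v\|_2^2=\operatorname{Re}\bigl\langle(H(v)-v\cdot p)\Psi,\,G\Psi\bigr\rangle\le\sqrt V\cdot O(\|v\|_2).$$
Hence $V=\Omega(\|v\|_2^2)$.

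We finish as in [JW27]. The Falk–Bruch inequality [FB69], in the form of [JW27, Lemma 2.5], states that
$$V^2\le(v\cdot Lv)\Bigl(V+\tfrac14\bigl|\operatorname{tr}\rho\,[H(v),[H,H(v)]]\bigr|\Bigr).$$
The operator $[H_i,[H,H_j]]$ has bounded norm and vanishes for $d(i,j)>2$. The last trace is therefore $O(\|v\|_2^2)$, and $v\cdot Lv=\Omega(\|v\|_2^2)$ follows. ∎

## Appendix B. Proofs for the Cells

*Proof of Lemma 4.1.* Condition on the spin $u$ to which the group is attached. The outputs are then independent spins of mean $\tau$, conditioned to have product $u$. For $e=\pm1$,
$$\Pr(c=e\mid u)=\pi(c=e)\,\frac{1+ue\tau^{w-1}}{1+u\tau^w}.\tag{7}$$
It follows that
$$\bigl|\mathbb E(c\mid u)-\tau\bigr|\le\frac{|\tau|^{w-1}(1-\tau^2)}{1-\tau^w}=\frac{|\tau|^{w-1}}{1+\tau^2+\dots+\tau^{w-2}}\le\min\bigl(2/w,\,|\tau|^{w-1}\bigr).$$
Given $c$, the private qubit has the same law as under $\pi$. This proves the first claim.

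If $e\tau\le0$, the fraction in (7) is at least $(1-|\tau|)/2=\pi(c=e)$. If $e\tau>0$, it equals $(1+u|\tau|^{w-1})/(1+u|\tau|^w)\ge1/2$. In both cases $\Pr(c=e)\ge\pi(c=e)^2/2$. Hence
$$\Pr(E)\ge\tfrac12\sum_e\pi(E,\,c=e)^2\ge\pi(E)^2/4.\qquad∎$$

*Proof of Lemma 4.2.* (a) Since $\tau=0$ at the target, Lemma 4.1 shows that the target marginals of a source equal the isolated ones. Consider first the isolated source in continuous time:
$$\dot x=\phi\Bigl(\tfrac12\tanh1,\ \tfrac{1+\tau}2\tanh2x\Bigr),\qquad\dot y=\phi(0,\tau).$$
Checking the sign of the velocity on each side shows that the rectangle $[0,x^*]\times[y^*,0]$ is invariant. The relative entropy from the isolated target is a strict Lyapunov function, so the trajectory from $(0,0)$ converges to $(x^*,y^*)$. The Jacobian there is
$$-\begin{pmatrix}\chi(1-\psi^2/2)&\chi\psi/2\\ \psi&1\end{pmatrix},\qquad\psi=\tanh1,$$
where $\chi=1$ for GD and $\chi=1/(1+\psi/2)$ for QIS.

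The matrix in parentheses has positive entries and positive determinant, so its eigenvalues satisfy $0<\nu<\nu'$. The eigenvector for $\nu'$ has entries of the same sign, and that for $\nu$ has entries of opposite signs. A trajectory converging to such a node is tangent to an eigendirection. Ours has $x\le x^*$ and $y\ge y^*$, so it is tangent to the slow direction. Along that direction, $h=\nu(y-y^*)$ to first order.

Let $(a,b)$ be coordinates along the slow and fast eigenvectors, centered at the target, with $a>0$ on the side from which the trajectory arrives. In the actual algorithm, Lemma 4.1 bounds the perturbation of the marginals by $|\tau|^3$. Near the target, one step is therefore
$$a\mapsto(1-\gamma\nu)a+\gamma\,O(a^2+b^2),\qquad b\mapsto(1-\gamma\nu')b+\gamma\,O(a^2+b^2),$$
with constants independent of the group size and of the rest of the instance.

Choose $\theta$ small and then $a_0$ small. The cone $\{0<a<a_0,\ |b|<\theta a\}$ is then invariant, and $\tau=\Theta(a)$ on it. The continuous trajectory lies in this open cone at some time $s_0\ge20$. Up to that time, the algorithm is an Euler scheme for the same equation with velocity errors $O(1/w_0)$. By Grönwall's inequality, it also lies in the cone at time $s_0$, with $a$ bounded below, if $w_0$ is large and $\gamma_0$ is small.

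From then on, each step multiplies $a$ by $(1-\gamma\nu)(1+O(\gamma a))$. In particular $a$ decays geometrically, and the sum of $\gamma a$ over all steps is bounded. Thus $\tau(s)=\Theta((1-\gamma\nu)^{s/\gamma})$, which gives (a).

(b) Suppose $0\le\tau\le2\tau^*$. Lemma 4.1 gives $|p-\tau|\le\tau^*/8$ and $|\alpha-\tau^*|\le\tau^*/64$. The velocity is then $O(\tau^*)$ in absolute value. It is at least $\tau^*/20$ when $\tau\le\frac34\tau^*$, and negative when $\tau\ge\frac32\tau^*$. For small $\gamma$, the value $\tau$ therefore enters $[\tau^*/2,2\tau^*]$ by time $20$ and stays there. ∎

*Proof of Lemma 5.2.* The isolated law of a relay is proportional to $\exp(xc+x'c'-\eta cc')$ with $\eta\ge0$. It is symmetric in the two terms, so each estimate below for $x$ also holds for $x'$. By (4), both velocities are always at least $-2\delta$.

*Bounds at all times.* Suppose $x,x'\ge0$. If $x\le0.1$, then $h\le0.1$ and the velocity of $x$ is positive. Otherwise one step cannot take $x$ below $0$. So both couplings stay nonnegative.

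Let $M=\max(x,x')$. For GD the velocities are at most $2$. For QIS, $h\ge x-M$ gives $\pi(c=1)\ge\frac12e^{-2(M-x)}$. Lemma 4.1 then gives $1+p\ge\frac18e^{-4(M-x)}$, so the velocity of $x$ is at most $3+4(M-x)$. As $\gamma\le1/4$, one step raises $M$ by at most $3\gamma$.

*Charging.* Let $z=\min(x,x')$ and suppose $\eta\ge z$. If $x\le z+0.1$, then (3) gives
$$h\le z+0.1-\operatorname{artanh}(\tanh^2z)\le0.45.$$
Hence $p\le0.43$, and the velocity of $x$ is at least $0.28$. If $x>z+0.1$, then $x$ still exceeds $z+0.28\gamma$ after the step. Thus $z$ gains at least $0.28\gamma$ in every step with $\eta\ge z$.

During the pulse, $z$ therefore reaches $T/4$. It then loses at most $2\delta(20T+1)\le T/20$ by time $20T$. Put $X=x(20T)$, so that $X\ge T/5$.

*Discharging.* For $s\ge20T$ we have $x-\delta/100\le h\le x$. For a further time $X/(4\delta)$, the velocity bound gives $x\ge X/2$, and hence $h\ge X/3$.

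While $x\ge x_0+1$, we have $1-\tau\le2e^{-2h}\le0.15\delta$. By Lemma 4.1 and (4), $p-\alpha\ge0.8\delta$, so the velocity is at most $-\delta/3$. Therefore $x$ falls below $x_0+1$ by time $20T+3X/\delta+1\le4X/\delta$. Since $h\ge-\delta/100$, the velocity is at most $2$ in this regime. So $x$ never again exceeds $x_0+2$, and the relay stays quiet. ∎

*Proof of Lemma 5.3.* Put $S=4X/\delta=8000X$. By (4), the velocity of the latch coupling $y$ is always at least $-1$. By (3), the latch receives $\eta\ge KX/4$ on a subinterval of $[0,S]$ of length at least $3$.

Outside the group of latches, the input $u$ of the upper relay occurs only in that relay's term $c'$. Up to time $S$, its coupling is at most $3S$ by Lemma 5.2. The rest of the instance therefore exerts on $u$ a field $\zeta$ with $|\zeta|\le3S$. The output of a latch has mean $p=\tanh(h+b)$, where $\tanh b=\tau^{w-1}\tanh\zeta$. Consequently
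$$1+p\le2e^{2(y-\eta+3S)},$$
and the velocity of $y$ is at least $2(\eta-y-3S)-1$.

On the subinterval, this is at least $KX/8$ as long as $y\le KX/8$, because $K\ge10^6$. Since $y\ge-S$, the coupling reaches $KX/8$ there. Hence
$$Y:=y(S)\ge KX/8-S\ge KX/10.$$

From time $S$ on, $\eta\le\delta/100$. On $[S,S+Y/3]$ we have $h\ge2Y/3-1$, so by (3) the group of latches exerts a field of at least $Y/3$.

For $s\ge S$, Lemma 4.1 also shows that the velocity is at most $-1/2$ when $y\ge1$, positive when $y\le-1$, and at most $4$ in absolute value when $|y|\le2$. Thus $|y|\le2$ from time $S+2Y+1\le3Y$ on, and the latches are then quiet. The upper relay receives a pulse of length $Y/3\ge KX/30$. ∎

## Appendix C. Construction of the Clock

*Proof of Lemma 6.2.* We first build two kinds of fields on a spin $u'$, using groups of size $w_0$. When $u'$ is a product of two spins, such a field is an Ising bond.

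A *strong* field consists of $\lceil16^{w_0}J\rceil$ groups of bias cells with $\tau^*=1/8$, where $J$ is a large absolute constant. By Lemma 4.2(b), it is at least $J$ for $s\ge s_0$.

A *switch after phase $i$* consists of one group of sources attached to $u'$ and one group of bias cells attached to $-u'$, with $\tau^*=e^{-\nu(3i+2)P}\le1/8$. By Lemma 4.2(a) and the choice of $P$, the sources have $\tau\ge8\tau^*$ in phases $1,\dots,i$ and $\tau\le\tau^*/8$ in all later phases. The bias cells have $\tau\in[\tau^*/2,2\tau^*]$ in every phase. The net field is therefore positive up to phase $i$ and negative afterwards. In every phase, the hyperbolic tangent of its absolute value is at least
$$q:=\tanh\Bigl(\bigl(e^{-\nu(3n+2)P}/4\bigr)^{w_0}\Bigr)=e^{-O(n)}.$$

**The strip.** Put $\ell=\lceil nq^{-3}\rceil$. Place $\ell\times\ell$ boxes of qubits $z_v$ side by side, with one seam between boxes for each $i$ such that $e_i\ne e_{i+1}$. Let $o$ and $o'$ be the bottom left and bottom right corners of the strip. Attach the following fields:

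- a strong bond on every edge inside a box;
- a switch after phase $i$ on each of the $\ell$ edges of the seam belonging to $i$;
- a strong field on $e_1z_o$, and a strong bond on $z_{o'}u$.

The number of terms is $e^{O(n)}$ and at least $n^2$. For large $n$, we therefore have $\gamma\le\gamma_0$, and all phases end before time $1/\gamma$, as Lemma 4.2 requires. The field $\zeta$ on $u$ is bounded in absolute value by the last bond, so it is $O(1)$ at the target. The claims about locality and target couplings are immediate.

During phase $i$, the bonds of each seam have a common sign. Flipping whole boxes makes the strip ferromagnetic, so $\zeta$ has sign $e_i$.

In a ferromagnet with couplings $J_e$ and no fields, $\mathbb E\,z_oz_{o'}$ is at least the probability that $o$ and $o'$ are connected when edges are opened independently with probabilities $\tanh J_e$. This is the Edwards–Sokal representation combined with the comparison inequality [Gri06, Chapters 1 and 3]. Hence
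$$e_i\tanh\zeta\ge\tanh^2\!J\cdot\Pr(o\leftrightarrow o'),\tag{8}$$
where edges inside boxes are closed with probability $\varrho=1-\tanh J$ and seam edges are open with probability $q$.

**The connection probability.** By planarity, the following three events together connect $o$ to $o'$.

1. *Each of $o,o'$ is connected to the top side within its box.* At most $r3^r$ dual paths of length $r$ separate a bottom corner from the top. This event therefore fails with probability $O(\varrho)$.

2. *Every box has a top-to-bottom crossing.* For each box, this fails with probability at most $\ell\sum_{r\ge\ell}(3\varrho)^r\le e^{-\ell}$.

3. *Every union of two adjacent boxes has a left-to-right crossing.* First declare their seam open. The probability that some top-to-bottom dual path meets fewer than $\ell/2$ open edges is at most $2\ell\sum_{r\ge\ell}6^r\varrho^{r/2}\le e^{-\ell}$. If there is no such path, Menger's theorem gives at least $\ell/2$ edge-disjoint crossings. The seam has $\ell$ edges, so at least $\ell/4$ of these crossings use at most three of them. When the seam is revealed, each of those survives independently with probability at least $q^3$. All of them fail with probability at most $e^{-q^3\ell/4}\le e^{-n/4}$.

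Thus $\Pr(o\leftrightarrow o')\ge1-O(\varrho)-O(ne^{-n/4})$. For a sufficiently large absolute constant $J$ and all large $n$, the right side of (8) is at least $\tanh R$. ∎
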